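# The Gated Quasi-Instrumental Variable Model with Invertible Direct Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplicative quasi-instrumental variable (MQIV) model of Liu, Park, Richardson and Tchetgen Tchetgen (2026) handles an invalid instrument by estimating its additive direct effect and subtracting it. This is possible because treatment behaves as the AND of an instrument-driven and a confounder-driven mechanism. We ask what can be learned when the direct effect is an arbitrary invertible recoding of the outcome and the gate joining the two mechanisms is unknown. The outcome may be categorical, continuous or multivariate, and treatment effects may vary freely with the hidden confounder. We show that five instrument levels identify whether treatment changes the compliers' outcome distribution, and that four do not. The identifying functional is a fourth divided difference of the error in predicting treatment from the outcome. Under the AND-gate the exact threshold is three levels, which also give a closed form for the $\chi^2$ divergence between the potential outcome distributions of the treated. A continuous instrument identifies the total variation distance and every other $f$-divergence between the complier distributions, whereas no finite number of levels identifies the former. Finally, we construct a cross-fitted efficient estimator of the functional and a consistent test of no effect.

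**Keywords:** Exclusion Restriction, Invalid Instrument, Distributional Treatment Effect, Divided Difference.

## 1 Introduction

A valid instrumental variable (IV) provides a simple test for a causal effect: if the outcome distribution moves with the instrument, the treatment must be responsible. With a restriction on treatment uptake, it also measures the effect. Monotonicity identifies effects among compliers (Angrist, Imbens, & Rubin, 1996), including their outcome distributions (Imbens & Rubin, 1997). An additive treatment model identifies the population average effect (Wang & Tchetgen Tchetgen, 2018), and a multiplicative one identifies the average effect on the treated (ATT; Hernán & Robins, 2006). Both the test and these formulas fail when the instrument affects the outcome directly.

Methods for such instruments either bring in further instruments (Kang, Zhang, Cai, & Small, 2016; Bruneel-Zupanc & Beyhum, 2024; Chen & Cui, 2026) or restrict the form of the direct effect. One line of work takes the direct effect to be additive and exploits changes in the spread or shape of the treatment distribution (Lewbel, 2012; Tchetgen Tchetgen, Sun, & Walter, 2021; Sun, Cui, & Tchetgen Tchetgen, 2022; see also Tian & Zhi, 2026). Another allows an increasing transformation of a scalar outcome and learns it from a control group (Athey & Imbens, 2006; de Chaisemartin & D'Haultfœuille, 2018; D'Haultfœuille, Hoderlein, & Sasaki, 2023).

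The closest work is the MQIV model of Liu et al. (2026). In its motivating mechanism, the instrument turns on a hidden binary switch, and treatment occurs when this switch and a confounder-driven switch are both on. The treated then have the same composition at every instrument level. Comparing them across levels reveals an additive direct effect, and a corrected Wald ratio gives the ATT.

In this paper, we ask whether the hidden switch remains useful when the direct effect is too general to be estimated. Suppose, for instance, that sites differ in how often they offer a treatment, and that each records a multivariate outcome through its own unknown, nonlinear but lossless device. Means and ranks cannot be compared across sites. However, the accuracy with which the outcome predicts treatment within a site does not depend on the device. We show that the way this accuracy varies with the treatment rate separates causation from confounding. Our *Gated Quasi-Instrumental Variable* (GQIV) model allows any invertible direct effect and any monotone gate, and we determine exactly how many instrument levels it needs:

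| Target | AND-gate | Unknown monotone gate |
|---|---|---|
| Whether the two potential outcome distributions differ | 3 | 5 |
| Their total variation distance | no finite number; a continuum suffices | no finite number; a continuum suffices |

To our knowledge, these are the first identification results for a single instrument whose direct effect is restricted only to be invertible and common to both treatment arms.

## 2 Framework and Identification

### 2.1 Causal Structure and Notation

The data are $N$ independent copies of $O=(Y,A,Z,X)$. The treatment $A$ is binary, $X$ collects measured covariates, and the outcome $Y$ takes values in a standard Borel space. The quasi-instrument (QIV) $Z$ has levels $1,\dots,J$, except in Theorem 3(1), where it has infinitely many. Let $U$ be the hidden confounder and $Y^{a,z}$ the potential outcomes, with $Y=Y^{A,Z}$. Define

$$
\begin{aligned}
\pi_z(X)&:=\Pr(Z=z\mid X), & p_z(X)&:=\Pr(A=1\mid Z=z,X),\\
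\eta&:=\Pr(A=1\mid Y,Z,X), & B_z(X)&:=E\{(A-\eta)^2\mid Z=z,X\},\\
w_z(X)&:=\prod_{j\ne z}\{p_z(X)-p_j(X)\}^{-1}.
\end{aligned}
$$

Thus $B_z$ is the smallest mean squared error for predicting treatment from the outcome at level $z$. The $w_z$ are divided-difference weights: $\sum_z w_zq(p_z)$ is the coefficient of $p^{J-1}$ in the polynomial interpolating $q$ at $p_1,\dots,p_J$.

A quantity is *identified* if it is determined by the laws of $(A,Y)$ given $(Z=z,X)$ at all levels $z$. We maintain the observable overlap condition $0<\eta<1$ almost surely, and $\pi_z(X)>0$ when $J$ is finite.

**Assumption 1 (Relevance).** The $p_z(X)$ are distinct across levels.

**Assumption 2 (Independence).** $Z\perp\!\!\!\perp U\mid X$.

**Assumption 3 (Latent Exchangeability).** $Y^{a,z}\perp\!\!\!\perp(A,Z)\mid U,X$ for all $(a,z)$.

### 2.2 The QIV & Data-Generating Mechanisms

The following condition replaces the exclusion restriction.

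**Assumption 4 (Invertible Direct Effect).** There are latent outcomes $S^0,S^1$, a noise variable $\epsilon\perp\!\!\!\perp(S^0,S^1,A,Z,U)\mid X$, and unknown measurable maps $h_z,k_z$ such that, almost surely,
$$Y^{a,z}=h_z(S^a,\epsilon,X),\qquad S^a=k_z(Y^{a,z},X).$$

Shifts, increasing transformations, permutations of categories and nonlinear mixing of coordinates all qualify. The instrument may also mix in noise coordinates of its own. The maps at different levels need bear no relation to one another. The assumption requires only that the recoding be the same in both arms and lose no information about $S^a$.

**Assumption 5 (Gated Treatment Model).** For unknown functions with $\alpha_U\ge0$,
$$\Pr(A=1\mid Z,U,X)=\alpha_0(U,X)+\alpha_Z(Z,X)\,\alpha_U(U,X).$$

*Hidden Switch:* Let the instrument turn on an unobserved binary $Z_g$ with probability $\alpha_Z(Z,X)$, independently of $U$. Let $A$ be any function of $(Z_g,U,X)$ and independent noise that is nondecreasing in $Z_g$. Then Assumption 5 holds, with $\alpha_0$ the probability of being an always-taker and $\alpha_U$ the probability of being a complier with the switch.

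Accordingly, we define the complier distributions and the distance between them by
$$
G_{a,z}(\cdot\mid X):=\frac{E\{\alpha_U\,\mathbb I(Y^{a,z}\in\cdot)\mid X\}}{E(\alpha_U\mid X)},\qquad
\Delta(X):=\sup_C\,|G_{1,z}(C\mid X)-G_{0,z}(C\mid X)|.
$$
The distance does not depend on $z$ (Lemma 1 in the Appendix). It is a lower bound on the share of compliers whose outcome is changed by treatment. The causal null hypothesis is
$$H_0:\ \Delta(X)=0\ \text{ almost surely}.$$

### 2.3 Comparison with Related IV Models

**The MQIV model.** The multiplicative, or AND-gate, model is the case $\alpha_0=0$. There $G_{a,z}$ is the distribution of $Y^{a,z}$ among the treated. Assumption 4 and the stable direct effect assumption of Liu et al. (2026) both allow a constant shift, but they are not nested: theirs restricts only a mean, on one chosen scale.

**The additive model.** If $\alpha_U$ is free of $U$, as in Wang and Tchetgen Tchetgen (2018), then $G_{a,z}$ is the population distribution of $Y^{a,z}$. Sun et al. (2022) identify its mean contrast with an invalid instrument under further orthogonality conditions. These conditions also depend on the outcome scale.

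**Surrogate instruments.** Hernán and Robins (2006) and Chalak (2017) study an observed proxy for an unobserved instrument. Their proxy is excluded from the outcome, which corresponds to $h_z$ being the same at every level.

**Changes-in-changes.** De Chaisemartin and D'Haultfœuille (2018) and D'Haultfœuille et al. (2023) recover an increasing $h_z$ by matching quantiles in a group whose treatment is unchanged. The GQIV model, defined by Assumptions 1–5 and overlap, has neither an ordering of outcomes nor such a group.

### 2.4 The Identification Results under the GQIV Model

This subsection is conditional on $X$, which we suppress. Let $g_a$ be the complier density of $S^a$, and let $f_a(\cdot,p_z)$ be the density of $\Pr(A=a,S^a\in\cdot\mid Z=z)$, both with respect to a common measure $\mu$. Put $f:=f_0+f_1$ and $W:=g_1f_0+g_0f_1$; the latter does not depend on the level. For $J=5$, define the observed-data functional
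$$\delta:=-\sum_{z=1}^5w_zB_z .$$

**Theorem 1.** *(1) Under the GQIV model with $J=5$,*
$$
\delta=\int_{\{g_0+g_1>0\}}\frac{W(s)^2}{\prod_{z=1}^5f(s,p_z)}\,\{g_1(s)-g_0(s)\}^2\,d\mu(s),\tag{1}
$$
*and the weight in the integrand is positive almost everywhere. Hence $\delta\ge0$, with $\delta=0$ if and only if $\Delta=0$. Moreover, if $p_1<\dots<p_5$ and $\tau\le\eta\le1-\tau$ for some $\tau\ge0$, then*
$$
16\tau^2\Delta^4\ \le\ \delta\ \le\ \Delta\Big\{\prod_{z=2}^4(p_z-p_1)^{-1}+\prod_{z=2}^4(p_5-p_z)^{-1}\Big\}.\tag{2}
$$

*(2) For any four distinct treatment probabilities in $(0,1)$, there are two GQIV laws with the same observed distribution, one with $\Delta=0$ and one with $\Delta>0$.*

To see the idea, suppose that treatment has no effect. The latent outcome then has the same distribution at every level, and the probability of treatment given that outcome is affine in $p_z$. So $B_z$ is a quadratic in $p_z$, however strong the confounding. A departure from a quadratic can already be seen with four levels, but contributions from different outcome values may cancel. In the fourth difference every contribution has the same sign.

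For equally spaced treatment probabilities, the theorem says that treatment changes the complier distribution exactly when
$$B_1-4B_2+6B_3-4B_4+B_5<0 .$$
A positive value refutes the model. Part (2) shows that no other functional of the data can decide the question with four levels.

Knowing that the gate is AND saves exactly two levels.

**Theorem 2.** *Consider the GQIV model with $\alpha_0=0$.*

*(1) If $J=3$, then $\sum_zw_zE(e^{-p_z/\eta}\mid A=1,Z=z)\ge0$, with equality if and only if $\Delta=0$. If $E(1/\eta\mid Z=z)$ is finite at each level, then*
$$
\chi^2(G_{0,z}\,\|\,G_{1,z})=\int_{\{g_1>0\}}\frac{(g_0-g_1)^2}{g_1}\,d\mu=\sum_{j=1}^3w_j\,p_j\,E(1/\eta\mid Z=j).\tag{3}
$$

*(2) For any two distinct treatment probabilities in $(0,1)$, whether $\Delta=0$ is not identified.*

The next result concerns the size of the effect under an unknown gate. Let $L:=dG_{1,z}/dG_{0,z}\in[0,\infty]$ be the complier likelihood ratio.

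**Theorem 3.** *(1) Under the GQIV model, suppose the set of treatment probabilities $\{p_z\}$ has an accumulation point strictly between its infimum and supremum. Then the distribution of $L$ under $G_{1,z}$ is identified. Consequently, so are $\Delta$ and every $f$-divergence between $G_{0,z}$ and $G_{1,z}$.*

*(2) For any finite set of treatment probabilities in $(0,1)$, $\Delta$ is not identified, even if $\alpha_0=0$.*

These targets are unsigned by necessity. Suppose a binary outcome is a fair coin independent of $A$ at some level. Exchanging its labels there leaves the observed law unchanged and reverses the average effect at that level. Appendix A.4 gives such a law with a nonzero effect.

## 3 A Semiparametric Efficient Estimator

### 3.1 Semiparametric Efficiency Bound

We now restore $X$, take $J=5$, and consider $\delta^*:=E\{\delta(X)\}$. By Theorem 1, $\delta^*=0$ under $H_0$ and $\delta^*>0$ otherwise. Write $\nu=(\eta,p,B,\pi)$ for the nuisance functions. Suppressing the argument $X$, set
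$$
\kappa_z:=\sum_{j\ne z}\frac{w_jB_j+w_zB_z}{p_z-p_j},\qquad
\gamma(O;\nu):=-\sum_zw_zB_z+\frac{\kappa_Z(A-p_Z)-w_Z\{(A-\eta)^2-B_Z\}}{\pi_Z}.
$$
Call $\nu$ *$c$-bounded* if its components lie in $[0,1]$, $\pi_z\ge c$, and $|p_z-p_j|\ge c$ for $z\neq j$. For a working value $\tilde\nu$, let $r_\eta,r_p,r_B,r_\pi$ be the $L^2(P)$ errors of its components, maximized over $z$.

**Theorem 4.** *Suppose $\nu$ is $c$-bounded for some $c>0$.*

*(1) In the nonparametric model for the observed data, the efficient influence function of $\delta^*$ is $\gamma(O;\nu)-\delta^*$. Its variance $\sigma^2$ is positive unless $A\perp\!\!\!\perp Y\mid Z,X$.*

*(2) For any $c$-bounded $\tilde\nu$, and a constant $C$ depending only on $c$,*
$$
|E\gamma(O;\tilde\nu)-\delta^*|\le C\{r_\eta^2+r_p(r_p+r_B+r_\pi)+r_Br_\pi\}.\tag{4}
$$
*In particular, if $\eta$ and $p$ are correct, $\gamma$ is unbiased when either $B$ or $\pi$ is correct.*

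Although (1) is a squared distance, its influence function does not vanish under $H_0$ as long as there is an association between $A$ and $Y$ to be explained.

### 3.2 Semiparametric Efficient Debiased Estimator

We use cross-fitting (Chernozhukov et al., 2018). Williamson, Gilbert, Carone and Simon (2021) study related inference for prediction errors. Split the sample at random into a fixed number $K\ge2$ of equal folds $\mathcal I_k$.

(*Step 1: Nuisance functions*): Outside fold $k$, estimate $\pi$, $p$ and $\eta$ with probabilistic classifiers, and estimate $B$ by regressing $(A-\hat\eta)^2$ on $(Z,X)$. Call the result $\hat\nu^{(-k)}$. Neither the direct effect nor an outcome density is estimated.

(*Step 2: Cross-fitted estimator*): With $\hat\gamma_i:=\gamma(O_i;\hat\nu^{(-k)})$ for $i\in\mathcal I_k$, set
$$\hat\delta^*:=\frac1N\sum_i\hat\gamma_i,\qquad\hat\sigma^2:=\frac1N\sum_i(\hat\gamma_i-\hat\delta^*)^2 .$$

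### 3.3 Asymptotic Theory for the Proposed Estimator

We require the following in each fold.

**Assumption 6 (Boundedness).** $\nu$ and $\hat\nu^{(-k)}$ are $c$-bounded for a fixed $c>0$.

**Assumption 7 (Consistent Estimation).** $r_\eta,r_p,r_B,r_\pi$ are $o_P(1)$.

**Assumption 8 (Cross-Product Rates).** The right side of (4) is $o_P(N^{-1/2})$.

The last two hold if every nuisance function is estimated at rate $o_P(N^{-1/4})$.

**Theorem 5.** *Under Assumptions 6–8, $\sqrt N(\hat\delta^*-\delta^*)\to_DN(0,\sigma^2)$ and $\hat\sigma^2\to_P\sigma^2$. Suppose the GQIV model also holds, and reject $H_0$ when $\sqrt N\hat\delta^*/\hat\sigma$ exceeds the standard normal $(1-\alpha)$ quantile. The rejection probability tends to one at every law violating $H_0$. It tends to $\alpha$ at every law satisfying $H_0$ for which $A$ and $Y$ are dependent given $(Z,X)$.*

## 4 A Numerical Example

The following calculation is exact. Always-takers, compliers and never-takers have shares $1/6$, $2/3$ and $1/6$. The switch is on with probability $(z-1)/4$, so $p_z=z/6$.

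The latent outcome is binary. Its success probability is $3/4$ for always-takers and $1/4$ for never-takers and treated compliers. For untreated compliers it is either $1/4$, giving $\Delta=0$, or $3/4$, giving $\Delta=1/2$. The direct effect exchanges the outcome labels at level 5. Here $\delta=-54(B_1-4B_2+6B_3-4B_4+B_5)$.

| $\Delta$ | $24(B_1,\dots,B_5)$ | Wald ratio | Modified Wald ratio | $\delta$ |
|---|---|---|---|---|
| $0$ | $\frac{45}{16},\,5,\,\frac{93}{16},\,\frac{21}4,\,\frac{53}{16}$ | $\frac12$ | $\frac{13}{20}$ | $0$ |
| $\frac12$ | $\frac{53}{16},\,\frac{184}{35},\,\frac{35}6,\,\frac{184}{35},\,\frac{53}{16}$ | $0$ | $\frac3{20}$ | $\frac{1089}{1120}$ |

The standard Wald ratio and the modified ratio of Liu et al. (2026) compare levels 1 and 5. Their assumptions fail here, and both are larger when there is no effect than when there is one. The functional $\delta$ separates the two cases without using the location of the relabeling.

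## 5 Discussion

A hidden binary switch reveals whether treatment has an effect even when the instrument recodes the outcome in an arbitrary invertible way. This takes three levels under the AND-gate and five under an unknown monotone gate. With a continuous instrument, the size of the effect is identified in every $f$-divergence.

The generality has costs. A fourth difference is noisy, and $\delta$ is quadratic in small effects, so the test calls for large samples and well-separated treatment rates. We have not studied its finite-sample behavior. A recoding that loses information, or a hidden mechanism with more than two states, can make $\delta$ nonzero under the null, so sensitivity analysis for these departures would be useful. Finally, Theorem 3(1) rests on analytic continuation and gives no estimation rate for $\Delta$.

---

# Supplementary Material

## A Proof of the Identification Results

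Throughout this appendix we condition on $X$ and suppress it.

### A.1 Two Lemmas

The first lemma combines the mixture representation of Imbens and Rubin (1997) with the invariance of posterior probabilities under sufficient transformations (Blackwell, 1953).

**Lemma 1.** *Let $\mu$ be the sum of the laws of $S^0$ and $S^1$. Under the GQIV model:*

*(i) $f_a(s,p)$ can be taken affine in $p$, with $\partial_pf_1=g_1\ge0$ and $\partial_pf_0=-g_0\le0$. In particular, $W$ is free of $p$, and $f$ has slope $d:=g_1-g_0$.*

*(ii) Given $Z=z$, the variable $S:=S^A$ has density $f(\cdot,p_z)$, and $\eta=f_1(S,p_z)/f(S,p_z)$.*

*(iii) $\Delta=\frac12\int|d|\,d\mu$, and the law of $L$ under $G_{1,z}$ is that of $g_1/g_0$ under $g_1\mu$.*

*Proof.* Relevance gives $0<E\alpha_U<\infty$. Put $m(U):=\alpha_U/E\alpha_U$ and $b(U):=\alpha_0-m(U)E\alpha_0$. Assumption 2 gives $p_z=E\alpha_0+\alpha_Z(z)E\alpha_U$, so
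$$\Pr(A=1\mid Z=z,U)=b(U)+p_zm(U).$$
Since $S^a=k_z(Y^{a,z})$, Assumptions 2 and 3 yield
$$
\begin{aligned}
\Pr(A=1,S^1\in C\mid Z=z)&=E[\{b(U)+p_zm(U)\}\mathbb I(S^1\in C)],\\
\Pr(A=0,S^0\in C\mid Z=z)&=E[\{1-b(U)-p_zm(U)\}\mathbb I(S^0\in C)].
\end{aligned}
$$
As $g_a$ is the density of $E\{m(U)\mathbb I(S^a\in\cdot)\}$, this proves (i).

By independence of $\epsilon$, we have $\Pr(A=1\mid S,\epsilon,Z=z)=f_1(S,p_z)/f(S,p_z)$. Given $Z=z$, $Y$ is a function of $(S,\epsilon)$ and $S$ is a function of $Y$. Iterated expectation gives (ii).

Let $\mu_z$ be the image of $\mu\otimes\mathrm{law}(\epsilon)$ under $h_z$. Then $k_z$ maps $\mu_z$ to $\mu$, and $G_{a,z}$ has density $g_a\circ k_z$ with respect to $\mu_z$. This gives (iii). ∎

The counterexamples use a converse. Define a *design* to be a finite measure $\mu$ on a standard Borel space, together with functions $f_a(s,p)$ affine in $p$, such that:

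- $g_1:=\partial_pf_1\ge0$ and $g_0:=-\partial_pf_0\ge0$;
- $\int f_1\,d\mu=p$ and $\int f_0\,d\mu=1-p$;
- both $f_a$ are positive at each $p_z$, and nonnegative on an interval $[\ell,u]\subset[0,1]$ containing every $p_z$.

The *profile* of the design at level $z$ is the image of $f(\cdot,p_z)\mu$ under $T_z:=f_1(\cdot,p_z)/f(\cdot,p_z)$.

**Lemma 2.** *Each design yields a GQIV law with $\Delta=\frac12\int|g_1-g_0|\,d\mu$ in which the law of $(A,Y)$ given $Z=z$ depends only on the profile at $z$. If $\ell=0$, then $\alpha_0=0$.*

*Proof.* Append an independent uniform coordinate to $s$. Independently of $Z$, let $U$ have three values:

- always-taker, with probability $\ell$, for whom $S^0=S^1$ has density $f_1(\cdot,\ell)/\ell$;
- never-taker, with probability $1-u$, for whom $S^0=S^1$ has density $f_0(\cdot,u)/(1-u)$;
- complier, with probability $u-\ell$, for whom $S^a$ has density $g_a$.

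Omit any class of probability zero; its $f_a$ vanishes almost everywhere. At level $z$, treat compliers at random with probability $(p_z-\ell)/(u-\ell)$. This reproduces $f_a(\cdot,p_z)$.

Identify the latent space with a Borel subset of $\mathbb R$. Under $f(\cdot,p_z)\mu$, let $V_z(s)$ be the conditional distribution function of $S$ given $T_z=T_z(s)$, evaluated at $s$ (Rosenblatt, 1952). The conditional laws are atomless because of the appended coordinate. Hence $V_z$ is uniform and independent of $T_z$, and the conditional quantile function recovers $s$ from $(T_z,V_z)$. The recovery holds $\mu$-almost everywhere, since $f(\cdot,p_z)>0$.

Set $Y^{a,z}:=(T_z(S^a),V_z(S^a))$. Assumptions 1–5 and overlap hold. Given $Z=z$, the outcome has the product law of the profile and a uniform, and $\eta$ is its first coordinate. ∎

We also need an algebraic identity. Fix $s$ with $f(p_z)>0$ for all $z$, and let $J\ge4$. Then
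$$
\sum_{z=1}^Jw_z\frac{f_1(p_z)^2}{f(p_z)}=\frac{W^2(-d)^{J-3}}{\prod_zf(p_z)}.\tag{5}
$$
If $d=0$, then $f_1^2/f$ is quadratic and both sides vanish. Otherwise $f_1=(g_1f-W)/d$, so $f_1^2/f$ is an affine function plus $W^2/(d^2f)$. The weights annihilate the affine part. Evaluating the partial fraction expansion $1/\prod_z(x-p_z)=\sum_zw_z/(x-p_z)$ at the root of $f$ gives $\sum_zw_z/f(p_z)=(-d)^{J-1}/\prod_zf(p_z)$, which proves (5).

### A.2 Proof of Theorem 1

***Five levels suffice.*** Order the levels by $p_z$. By Lemma 1(ii),
$$B_z=p_z-E(\eta^2\mid Z=z)=p_z-\int\frac{f_1^2}{f}(s,p_z)\,d\mu,$$
with $0/0:=0$. Since $\sum_zw_zp_z=0$, we obtain $\delta=\int\sum_zw_z(f_1^2/f)(s,p_z)\,d\mu$. Where $g_0=g_1=0$, the ratio is constant in $p$ and contributes nothing.

Where $g_0+g_1>0$, nonnegativity of $f_1(p_1)$ and $f_0(p_5)$ gives
$$f(p_z)\ge(p_z-p_1)g_1+(p_5-p_z)g_0.\tag{6}$$
Thus $f(p_3)>0$. Overlap makes $f_0(p_3)$ and $f_1(p_3)$ positive almost everywhere on this set, so $W>0$ there. Also
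$$W\le\max(g_0,g_1)\,f(p_z)\quad\text{for all }z,\tag{7}$$
so every $f(p_z)$ is positive. Identity (5) with $J=5$ now gives (1) with a positive weight. By Lemma 1(iii), $\delta=0$ if and only if $\Delta=0$.

***The bounds (2).*** Since $f_a(p_z)\ge\tau f(p_z)$, we have $W\ge\tau|d|f(p_z)$. Use this at $z=1$ and $z=5$, and then Hölder's inequality with $\int f(p_z)\,d\mu=1$:
$$\delta\ge\tau^2\int_{\{d\ne0\}}\frac{d^4}{f(p_2)f(p_3)f(p_4)}\,d\mu\ge\tau^2\Big(\int|d|\,d\mu\Big)^4=16\tau^2\Delta^4 .$$
On $\{d>0\}$, apply (7) at $z=1,5$, (6) at $z=2,3,4$, and $d\le g_1$. The integrand in (1) is then at most $d/\prod_{z=2}^4(p_z-p_1)$. Symmetrically, on $\{d<0\}$ it is at most $|d|/\prod_{z=2}^4(p_5-p_z)$. On each set $|d|$ integrates to $\Delta$, which gives the upper bound.

***Four levels do not suffice.*** Fix $0<p_1<\dots<p_4<1$. A *type* $(x,v,d)$ is a latent point with $f_1=x+vp$ and $f=1+dp$. It has $g_1=v$, $g_0=v-d$ and $W=v-dx$. We build a measure on types with $d\ne0$ and then match its profiles using types with $d=0$.

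*Step 1: Effects that cancel in the third difference.* Let $\varphi$ be a smooth probability density supported in $[1/4,1/2]$, and let $\theta>0$. Let $\mu^\circ$ be the measure of total mass two that gives $x$ the density $\varphi$ on each of the segments $(x,v_+,\theta)$ and $(x,1/4,-\theta)$. By (5) with $J=4$,
$$
\sum_zw_z\int\frac{f_1^2}{f}(p_z)\,d\mu^\circ=-\theta\left[\frac{\int(v_+-\theta x)^2\varphi}{\prod_z(1+\theta p_z)}-\frac{\int(1/4+\theta x)^2\varphi}{\prod_z(1-\theta p_z)}\right].
$$
As $\theta\to0$, the bracket tends to $v_+^2-1/16$. For small $\theta$ it therefore vanishes at some $v_+\in[1/5,3/10]$. Fix such a pair, with $\theta$ small enough that all these types have $g_0>0$ and $f_1/f$ in a compact subset of $(0,1)$ at each level.

The profiles of $\mu^\circ$ then have densities $\rho_z\in C_c^\infty(0,1)$. Their masses equal two, their first moments are affine in $p_z$, and their second moments have zero third divided difference. Hence
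$$\int t^i\rho_z(t)\,dt=q_i(p_z),\qquad i=0,1,2,$$
for polynomials $q_i$ of degree at most $i$. These are the classical moment conditions for the Radon transform (Ludwig, 1966). We verify directly that they suffice here.

*Step 2: A signed measure with the same profiles.* Let $\Omega:=\{(x,v):v>0,\ 0<x+vp_z<1\text{ for all }z\}$. A function $\psi\in C_c^\infty(\Omega)$, viewed as a signed density on the types $(x,v,0)$, has profile
$$R_z\psi(t):=\int\psi(t-vp_z,v)\,dv.$$
The six monomials of degree at most two are linearly independent on $\Omega$. So there is $\psi_0\in C_c^\infty(\Omega)$ with $\iint(x+vp)^i\psi_0=q_i(p)$ for all $p$ and $i\le2$. The function $\rho_z-R_z\psi_0$ has vanishing moments of orders $0,1,2$, and therefore equals $u_z'''$ for some $u_z\in C_c^\infty(0,1)$.

Let $D_j:=\partial_v-p_j\partial_x$. These operators commute. Because $R_zD_z\psi=0$ and $R_z\partial_x\psi=(R_z\psi)'$, we have
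$$R_zD_j\psi=(p_z-p_j)(R_z\psi)'.$$
Choose a smooth probability density $\chi$, compactly supported on positive values so small that each $u_z(x+vp_z)\chi(v)$ is supported in $\Omega$. Put
$$\psi:=\psi_0+\sum_zw_z\Big(\prod_{j\ne z}D_j\Big)\{u_z(x+vp_z)\chi(v)\}.$$
The $z$th summand has profile $u_z'''$ at level $z$ and zero at the other levels. Thus $R_z\psi=\rho_z$ for all four $z$.

*Step 3: Two designs.* Write $\psi=\psi_+-\psi_-$ for the positive and negative parts. For $\lambda>0$, the positive measures $\lambda\psi_+$ and $\lambda(\mu^\circ+\psi_-)$ have the same profiles. Add to each a unit mass at one extra point with
$$f_1=p-\lambda\iint(x+vp)\psi_+,\qquad f=1-\lambda\iint\psi_+.$$
For small $\lambda$, this point has $g_0=g_1>0$ and $f_0,f_1>0$ on $[p_1,p_4]$.

The first measure is then a design. So is the second, because the profiles determine $\int f_a(\cdot,p_z)\,d\mu$ at each level and these integrals are affine in $p$. The first has $\Delta=0$ and the second has $\Delta=\lambda\theta>0$. Lemma 2 completes the proof. ∎

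### A.3 Proof of Theorem 2

(1) If $\alpha_0=0$, then $f_1=pg_1$. On $\{g_1=0\}$, overlap forces $f(p_z)=0$ almost everywhere at every level, and hence $g_0=0$. Given $A=1$ and $Z=z$, the variable $S$ has density $g_1$ and $p_z/\eta=f(S,p_z)/g_1(S)$. Therefore
$$\sum_zw_zE(e^{-p_z/\eta}\mid A=1,Z=z)=\int_{\{g_1>0\}}\sum_zw_ze^{-f(p_z)/g_1}\,g_1\,d\mu .$$
The function $p\mapsto e^{-f(p)/g_1}$ is constant if $d=0$ and strictly convex otherwise. Its second divided difference is accordingly zero or positive, which proves the first claim.

Next, $p_zE(1/\eta\mid Z=z)=\int_{\{g_1>0\}}f(p_z)^2/g_1\,d\mu$. The integrand is quadratic in $p_z$ with leading coefficient $d^2/g_1$, and summing with weights $w_z$ gives (3). Reading moments from leading coefficients in this way is familiar from random coefficient regression (Beran & Hall, 1992).

(2) Let $p_1<p_2$, let $\mu$ be the uniform probability on $s\in\{-1,1\}$, and let $f_1=p$. Take either
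$$f=1+\lambda s\qquad\text{or}\qquad f=1+\lambda s\,\frac{p_1+p_2-2p}{p_2-p_1}.$$
For small $\lambda>0$, both are designs on $[0,p_2]$. At each level $f$ takes the values $1\pm\lambda$, so the profiles agree. The first design has $\Delta=0$ and the second has $\Delta>0$. Apply Lemma 2. ∎

### A.4 Proof of Theorem 3

(1) Let $I:=(\inf p_z,\sup p_z)$, and let $p^*\in I$ be the accumulation point. For almost every $s$, both $f_a(s,\cdot)$ are nonnegative on $I$. By overlap at an interior level, either both vanish identically or both are positive on $I$. Discard points of the first kind.

Extend $f_a$ affinely to complex $p$ and put $Q(s,p):=f_1/f_0$. For fixed $t$ in the open upper half-plane $\mathbb H$, define
$$\Lambda_t(p):=\int\frac{f_1(s,p)}{Q(s,p)+t}\,d\mu(s).$$
By Lemma 1(ii), its values at the instrument levels are observed:
$$\Lambda_t(p_z)=E\Big\{\frac{\eta(1-\eta)}{\eta+t(1-\eta)}\,\Big|\,Z=z\Big\}.$$

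*Holomorphy on $\mathbb H$.* For $p\in\mathbb H$ we have $f_0\ne0$ and
$$\operatorname{Im}Q=\frac{W\operatorname{Im}p}{|f_0|^2}\ge0 .$$
Thus $|Q+t|\ge\operatorname{Im}t$. The integrand is holomorphic and bounded by $(|f_1(s,0)|+|p|g_1)/\operatorname{Im}t$, so $\Lambda_t$ is holomorphic on $\mathbb H$.

*Holomorphy near $p^*$.* Let $r$ be the distance from $p^*$ to the ends of $I$. Nonnegativity gives $g_a\le f_a(p^*)/r$, so
$$|f_a(p)/f_a(p^*)-1|\le|p-p^*|/r$$
uniformly in $s$. On a small enough disc about $p^*$, $Q$ therefore stays in a closed sector around the positive axis that does not contain $-t$. Hence $|Q+t|$ is bounded below there, uniformly in $s$, and $\Lambda_t$ is holomorphic on the disc.

The union of the disc and $\mathbb H$ is connected, and the $p_z$ accumulate at $p^*$. By the identity theorem, two GQIV laws with the same observed distribution have the same $\Lambda_t$ on $\mathbb H$.

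*The limit at infinity.* Let $p=iy$ with $y\to\infty$. Then $f_1/p\to g_1$. Moreover, $Q\to-g_1/g_0$ where $g_0>0$, and $|Q|\to\infty$ where $g_0=0<g_1$. The bound above permits dominated convergence, which gives
$$\lim_{y\to\infty}\frac{\Lambda_t(iy)}{iy}=\int_{\{g_0>0\}}\frac{g_1}{t-g_1/g_0}\,d\mu .$$
By Lemma 1(iii), this is the Stieltjes transform of the law of $L$ under $G_{1,z}$, restricted to $\{L<\infty\}$. A finite measure on $\mathbb R$ is determined by its Stieltjes transform on $\mathbb H$, and the remaining mass lies at $\infty$. So the law of $L$ is identified. Reweighting by $1/L$, with the remaining mass placed at zero, gives its law under $G_{0,z}$. These two laws determine all $f$-divergences, including $\Delta=E_{G_{1,z}}(1-1/L)_+$.

(2) Adding levels if necessary, assume that $J\ge4$ is even. Let $\mu_\pm$ be the uniform probability on $\{s\in\{-1,1\}^J:\prod_js_j=\pm1\}$. Under either measure, any $J-1$ coordinates are independent fair signs. Put $a_1:=J-2$, $a_j:=1$ for $j\ge2$, and
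$$f_1=p,\qquad f=1+\lambda\sum_ja_j(p-p_j)s_j .$$
For small $\lambda>0$, these define two designs on $[0,\max_z p_z]$. Since $f(s,p_z)$ does not involve $s_z$, their profiles agree.

Their distances are $\Delta_\pm=\frac\lambda2\int|\sum_ja_js_j|\,d\mu_\pm$. With $F:=\{s_j=-s_1\text{ for all }j\ge2\}$,
$$\Big|\sum_ja_js_j\Big|=s_1\sum_ja_js_j+2\,\mathbb I(F).$$
The first term has mean $a_1$ under both measures. As $J$ is even, $\prod_js_j=-1$ on $F$. Hence $\Delta_--\Delta_+=\lambda\mu_-(F)>0$, and Lemma 2 applies. ∎

*The sign of the effect.* For the remark after Theorem 3, take $\mu$ uniform on $\{-1,1\}$, $f_1=p$ and $f=1+\lambda s(p-p_1)$, with $\sup_z p_z<1$ and $\lambda>0$ small. Construct $S^a$ as in Lemma 2 and let $h_z(s)=s$. At level 1 the outcome is a fair sign independent of $A$, and the ATT is $\lambda$. Changing $h_1(s)$ to $-s$ preserves the observed law and makes that ATT $-\lambda$.

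## B Proof of the Efficient Influence Function

We prove part (2) of Theorem 4 first. Let $\Theta(p,B):=-\sum_zw_z(p)B_z$. Differentiation gives $\partial\Theta/\partial B_z=-w_z$ and $\partial\Theta/\partial p_z=\kappa_z$. Put
$$e_z:=E\{(\tilde\eta-\eta)^2\mid Z=z,X\},\qquad H_z:=\tilde\kappa_z(p_z-\tilde p_z)-\tilde w_z(B_z-\tilde B_z).$$
Since $E\{(A-\tilde\eta)^2\mid Z=z,X\}=B_z+e_z$,
$$
E\{\gamma(O;\tilde\nu)\mid X\}-\delta(X)
=\Big\{\Theta(\tilde p,\tilde B)+\sum_zH_z-\Theta(p,B)\Big\}
+\sum_z\Big(\frac{\pi_z}{\tilde\pi_z}-1\Big)H_z-\sum_z\frac{\pi_z}{\tilde\pi_z}\tilde w_ze_z .
$$
By linearity of $\Theta$ in $B$, the term in braces equals
$$\{\Theta(\tilde p,B)+\kappa(\tilde p,B)\cdot(p-\tilde p)-\Theta(p,B)\}+\{\kappa(\tilde p,\tilde B)-\kappa(\tilde p,B)\}\cdot(p-\tilde p).$$
The first part is $O(|p-\tilde p|^2)$. If $|p-\tilde p|_\infty\le c/4$, this follows from Taylor's theorem, because the connecting segment has gaps of at least $c/2$. Otherwise it follows from boundedness. The second part is $O(|B-\tilde B||p-\tilde p|)$.

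The two remaining sums are $O\{|\pi-\tilde\pi|(|p-\tilde p|+|B-\tilde B|)\}$ and $O(\sum_z\pi_ze_z)$. Taking expectations and applying the Cauchy–Schwarz inequality gives (4).

For part (1), let $dP_t=(1+t\xi)\,dP$ with $\xi$ bounded and of mean zero. The nuisance functions of $P_t$ differ from $\nu$ by $O(t)$ uniformly, and are $(c/2)$-bounded for small $t$. Applying (4) under $P_t$ with working value $\nu$ gives
$$\delta^*(P_t)=E_{P_t}\gamma(O;\nu)+O(t^2)=\delta^*+t\,E[\{\gamma(O;\nu)-\delta^*\}\xi]+O(t^2).$$
Such scores are dense among mean-zero square-integrable functions, so $\gamma-\delta^*$ is the efficient influence function.

Finally, $(A-\eta)^2=A(1-2\eta)+\eta^2$, so
$$\sigma^2\ge E\operatorname{var}(\gamma\mid Y,Z,X)=E\big[\eta(1-\eta)\{\kappa_Z-w_Z(1-2\eta)\}^2/\pi_Z^2\big].$$
By overlap and $w_Z\ne0$, the right side vanishes only if $\eta$ is a function of $(Z,X)$, that is, only if $A\perp\!\!\!\perp Y\mid Z,X$. ∎

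## C Proof of Asymptotic Normality

Fix a fold and condition on the data outside it. Let $\Gamma:=\gamma(O;\hat\nu^{(-k)})-\gamma(O;\nu)$. On $c$-bounded values, $\gamma$ is bounded and Lipschitz in the nuisance values. Assumption 7 therefore gives $E\Gamma^2=o_P(1)$.

By Chebyshev's inequality, the fold average of $\Gamma$ differs from $E\Gamma$ by $o_P(N^{-1/2})$. By (4) and Assumption 8, $E\Gamma=o_P(N^{-1/2})$. Summing over folds,
$$\sqrt N(\hat\delta^*-\delta^*)=N^{-1/2}\sum_i\{\gamma(O_i;\nu)-\delta^*\}+o_P(1),$$
and the central limit theorem gives the stated limit. Markov's inequality gives $N^{-1}\sum_i\{\hat\gamma_i-\gamma(O_i;\nu)\}^2=o_P(1)$, so $\hat\sigma^2\to_P\sigma^2$ by the law of large numbers.

If $H_0$ fails, Theorem 1 gives $\delta^*>0$. Since $\hat\sigma$ is bounded, the test statistic diverges to $+\infty$ in probability. If $H_0$ holds and $A$ and $Y$ are dependent given $(Z,X)$, then $\delta^*=0$ and $\sigma>0$, so the statistic is asymptotically standard normal. This proves Theorem 5. ∎
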